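# A smoothing method for random nonlinear complementarity problems without the $P_0$ property

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonlinear complementarity problems whose function is the sum of a strongly monotone map with bounded Lipschitz Jacobian and a Gaussian polynomial map of fixed degree. Such problems need not have the $P_0$ property. We propose a smoothing Levenberg–Marquardt method that solves at most one linear system per iteration. Suppose that the normalized noise variances satisfy an explicit scalar inequality and that two parameters of the method are large enough. Then, with probability exponentially close to one, the method converges from the origin to a solution. It reaches residual $\mathrm{tol}$ in $O(\log^2(2/\mathrm{tol}))$ iterations, independently of the dimension. The inequality also guarantees a bounded solution that is well conditioned in all directions but one. For this conclusion it is sharp over the class, apart from the boundary case.

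**Keywords:** Nonlinear complementarity problems, Smoothing method, Global convergence, Average-case complexity, Random polynomial maps

**MSC:** 90C33, 65K05, 60B20

## 1 Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x$ such that
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1.1}$$

Smoothing methods replace (1.1) by smooth equations and reduce their residual. Their global theory usually assumes that $F$ is a $P_0$-function [2, 3]. Kanzow and Pieper [4] gave a method that is well defined for every $F$ and performs well on general test problems. Billups and Watson [5] obtained global convergence from a probability-one homotopy. For symmetric cone programming, which is monotone, Dai et al. [6] recently proved an iteration bound that grows like the square root of the barrier parameter.

Zhu and Hao [1] proposed a smoothing Levenberg–Marquardt method intended to converge without the $P_0$ property. However, the proof of their Theorem 4.1 treats a stationary point of the smoothed merit function as a zero. This step needs a hypothesis. For $n=1$ and $F(x)=-x-1$, the point $-1/2$ is stationary by symmetry, and (1.1) has no solution. We therefore ask how far beyond the $P_0$ class such a method works on typical problems, and at what cost.

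Random problems have mainly been studied for $F(x)=x-e+\sigma Gx$, where $e=(1,\dots,1)^T$ and $G$ has independent $N(0,1/n)$ entries. Nonrigorous calculations predict a transition at $\sigma=\sqrt2$ [7, 8]. The rigorous results of [9, 10] assume $\sigma<1/\sqrt2$, where $F$ is monotone with high probability. For nonlinear random equations without complementarity, Fyodorov and Khoruzhenko [11] computed the mean number of solutions, and Montanari and Subag [12] analyzed algorithms on the sphere.

We consider $F=F_0+f$, where $F_0$ is deterministic and
$$f_i(x)=\sum_{p=1}^{\bar p}\sigma_p\sum_{j_1,\dots,j_p}A^{(p)}_{ij_1\dots j_p}x_{j_1}\cdots x_{j_p}.$$
The coefficients $A^{(p)}_{ij_1\dots j_p}$ are independent $N(0,1/n)$ variables, and the $\sigma_p\ge0$ are not all zero. With $Z\sim N(0,1)$, put
$$\xi(q)=\sum_p\sigma_p^2q^p,\qquad s(r)=\sqrt{\xi(r^2)},\qquad m(r)=\big(\mathbb E\,(s(r)Z+1)_+^2\big)^{1/2}.$$
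We make two assumptions.

**(A)** For all $x,x',u$,
$$u^TF_0'(x)u\ge\|u\|^2,\qquad\|F_0'(x)\|\le L,\qquad\|F_0'(x)-F_0'(x')\|\le L\|x-x'\|,$$
and the vector $\nu=F_0(0)_-$ has norm one.

**(B)** $m(r)<r$ for some $r>0$.

The condition $\|\nu\|=1$ fixes the units. If $\nu=0$, the origin solves (1.1). Otherwise one passes to $F(\|\nu\|x)/\|\nu\|$, which rescales the $\sigma_p$ and the Lipschitz constant of $F_0'$. Our results are the following.

- Under (A) and (B), with sufficiently large parameters, the proposed method reaches residual $\mathrm{tol}$ in $C\log^2(2/\mathrm{tol})$ iterations with probability at least $1-Ce^{-cn}$ (Theorem 4.1). The constants do not depend on $n$, and they depend on $F_0$ only through $L$. The method evaluates only $F$ and $F'$.
- Under (A) and (B) there is, with the same probability, a bounded solution that is well conditioned in all directions but one. If $m(r)>r$ for every $r$, this fails for $F_0(x)=x-e/\sqrt n$ (Theorem 5.1).

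For linear noise, (B) reads $\sigma_1<\sqrt2$. For noise of higher degree, $F$ is with high probability not a $P_0$-function, however small the variances are (Section 5).

The proof constructs approximate solutions by Bolthausen's conditioning technique [13]; see [14] for nonseparable maps. It then applies a Gaussian comparison inequality to the remaining randomness, an idea of Celentano [15]. Two further ingredients make the argument work for every $F_0$. An extremal inequality (Lemma 2.4) shows that (B) implies contraction in mean square. A radial regularization controls the one direction that this contraction misses.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_{\min}$ is the least singular value. We write $z_\pm=\max(\pm z,0)$, and $\mathcal T$ is the set of diagonal matrices with entries in $[0,1]$. Positive constants $c,C$ may change from line to line and never depend on $n$. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-cn}$, so $n$ may be assumed large. Gaussian concentration and net arguments [16] are used freely.

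Section 2 collects preliminary results, and Section 3 states the algorithm. Section 4 proves convergence. Section 5 treats examples and sharpness.

## 2 Smoothing function and preliminary results

Fix $\theta\in[0,1)$. We use the smoothing function of [1], written as
$$\varphi(\tau,a,b)=a+b-\sqrt{a^2+b^2-2\theta ab+2\tau^2}.$$
For a map $H$, let $\Phi_\tau[H](x)$ have components $\varphi(\tau,x_i,H_i(x))$. Clearly
$$\|\Phi_\tau[H](x)-\Phi_0[H](x)\|\le\sqrt{2n}\,\tau.\tag{2.1}$$
The residual of (1.1) is $\Phi=\Phi_0[F]$.

**Lemma 2.1.** *(a) Away from the origin, $0\le\varphi_a,\varphi_b\le2$ and $\varphi_a+\varphi_b\ge1/2$. The gradient of $\varphi^2$ is Lipschitz on $\mathbb R^3$.*

*(b) $\varphi(0,a,b)=0$ if $\min(a,b)=0$, and always $|\min(a,b)|\le2|\varphi(0,a,b)|$.*

*(c) The function $\vartheta=\varphi_b/(\varphi_a+\varphi_b)$ satisfies $\vartheta(0,a,0)=1$ and $\vartheta(0,0,a)=0$ for $a>0$. For nonzero $z,\bar z\in\mathbb R^3$, $|\vartheta(z)-\vartheta(\bar z)|\le C\|z-\bar z\|/\|\bar z\|$.*

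*Proof.* The radicand is at least each of $(a-\theta b)^2$, $(b-\theta a)^2$ and $(1-\theta)(a+b)^2/2$. This gives the derivative bounds. The radicand is also positive definite, so $\varphi^2$ and $\vartheta$ are smooth away from the origin. They are homogeneous of degrees two and zero, which gives both Lipschitz estimates. The stated values follow by substitution. For the inequality in (b), integrate $\varphi_a+\varphi_b$ from $(a,b)-\min(a,b)(1,1)$ to $(a,b)$. □

For $\tau>0$, the mean value formula and Lemma 2.1(a) give
$$\|\Phi_\tau[H](x)-\Phi_\tau[H](x')\|\ge\tfrac12\|E(T,J)(x-x')\|,\qquad E(T,J):=I-T+TJ.\tag{2.2}$$
Here $J$ is the average of $H'$ on $[x,x']$. The matrix $T$ lies in $\mathcal T$, and $T_{ii}$ is a weighted average of $\vartheta$ on the segment from $(\tau,x_i,H_i(x))$ to $(\tau,x_i',H_i(x'))$.

**Lemma 2.2.** *Suppose that $u^TBu\ge\|u\|^2/2$ for all $u$, and let $T,T'\in\mathcal T$. Then $E(T,B)$ is invertible. Put $D(T,B)=E(T,B)^{-1}T$. Then $u=D(T,B)v$ satisfies $u^TBu\le u^Tv$. Moreover, with $C$ depending only on a bound for $\|B\|$,*
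$$\|D(T,B)\|\le2,\qquad\|E(T,B)^{-1}\|\le C,\qquad\|D(T,B)-D(T',B)\|_F\le C\|T-T'\|_F.$$

*Proof.* If $E(T,B)u=Tv$, then $(1-T_{ii})u_i=T_{ii}(v-Bu)_i$, so $u_i(v-Bu)_i\ge0$. Summation gives $u^TBu\le u^Tv$, hence invertibility and the first bound. The other bounds follow from
$$E(T,B)^{-1}=I+D(T,B)(I-B),$$
$$D(T,B)-D(T',B)=E(T,B)^{-1}(T-T')\big(I+(I-B)D(T',B)\big).\qquad\square$$

**Lemma 2.3.** *Let $G\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries. Let $Y$ be a fixed $n\times n$ matrix with $\|Y\|\le M$ and $\|Y\|_F\le\kappa\sqrt n$, where $\kappa<1$. Then $s_{\min}(I-GY)\ge c$ w.h.p., with constants depending only on $\kappa$ and $M$.*

*Proof.* We use Gordon's inequality in the form of [17, Theorem 3]. For compact index sets, continuous $\psi$ and independent $g,h\sim N(0,I/n)$,
$$\mathbb P\Big(\min_w\max_v\,[v^TGw+\psi(w,v)]<c\Big)\le2\,\mathbb P\Big(\min_w\max_v\,[\|w\|g^Tv+\|v\|h^Tw+\psi(w,v)]\le c\Big).$$
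By approximation and symmetry, we may take $Y$ invertible and replace $G$ by $-G$. Choose $w=Yu$ and $\psi=v^Tu$, with $u,v$ unit vectors. It remains to bound $\|z\|+h^TYu$ from below, where $z=u+\|Yu\|g$.

Fix $\kappa'\in(\kappa,1)$ and a small $\gamma>0$. With high probability,
$$\|g\|\le2,\qquad\|Yg\|\le\kappa',\qquad\|Y^Th\|\le\kappa',\qquad|h^TYg|\le\gamma.$$
Then $\|Yu\|\le M\|z\|+\kappa'\|Yu\|$, so $1\le\|z\|+2\|Yu\|\le C\|z\|$. Consequently $\|z\|+h^TYu\ge(1-\kappa')\|z\|-M\gamma>c$ for all unit $u$. □

A map $R$ is *firmly nonexpansive* if $\|R(y)-R(y')\|^2\le(R(y)-R(y'))^T(y-y')$. Its derivative exists almost everywhere and satisfies $\|R'v\|^2\le v^TR'v$.

**Lemma 2.4.** *Let $R:\mathbb R^n\to\mathbb R^n_+$ be firmly nonexpansive and let $y\sim N(0,s^2I/n)$, $s>0$. For $u>0$ put $\omega(u)=(\mathbb E(Z+u)_+^2)^{1/2}$. Suppose that $\mathbb E\|R(y)\|^2\le r^2$ and $r\ge s\,\omega(u)$. Then*
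$$\frac1n\mathbb E\|R'(y)\|_F^2\le\chi:=\frac{r\,\mathbb P(Z\le u)}{s\,\omega(u)}.$$
*For each $\gamma>0$, $\|R'(y)\|_F^2\le(\chi+\gamma)n$ w.h.p., with constants depending only on $\gamma$ and a bound for $r/s$.*

*Proof.* Put $h_u(z)=(z+u)_+$ and $a=\mathbb E[Z\mathbf 1_{Z>-u}]/\mathbb Eh_u(Z)\in(0,1]$. We claim that every nonnegative 1-Lipschitz function $h$ satisfies
$$\mathbb E\big[(Z-ah_u(Z))\,(h(Z)-h_u(Z))\big]\le0.\tag{2.3}$$
On $\{Z\le-u\}$ the integrand is $Zh(Z)\le0$. On $\{Z>-u\}$ the first factor is nondecreasing with mean zero, and the second is nonincreasing. Their covariance is nonpositive, which proves (2.3).

Write $y_i=sZ_i/\sqrt n$ and $h_i=\sqrt n\,\omega(u)R_i(y)/r$. As a function of $Z_i$, $h_i$ is nonnegative and 1-Lipschitz. Also $\frac1n\sum_i\mathbb Eh_i^2\le\omega(u)^2$. Averaging (2.3) and using the Cauchy–Schwarz inequality gives
$$\frac1n\sum_i\mathbb EZ_ih_i\le\mathbb EZh_u(Z)=\mathbb P(Z\le u).$$
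Thus $\mathbb E\,y^TR(y)\le s^2\chi$. The first assertion follows, because $\|R'\|_F^2\le\operatorname{tr}R'$ and $\mathbb E\,y^TR=(s^2/n)\,\mathbb E\operatorname{tr}R'$.

For $\lambda>0$ the map $y\mapsto y+\lambda R(y)$ is Lipschitz and injective. A change of variables gives
$$\mathbb E\Big[|\det(I+\lambda R')|\exp\Big(-\frac n{2s^2}\big(2\lambda y^TR+\lambda^2\|R\|^2\big)\Big)\Big]\le1.$$
We have $(I+\lambda R')^T(I+\lambda R')\succeq I+(2\lambda+\lambda^2)R'^TR'$ and $\|R'\|\le1$. Concavity of the logarithm therefore gives $\log|\det(I+\lambda R')|\ge\|R'\|_F^2\log(1+\lambda)$. By Markov's inequality, with probability at least $1-e^{-\lambda^2n}$,
$$\frac{\log(1+\lambda)}\lambda\,\frac{\|R'\|_F^2}n\le\frac{y^TR}{s^2}+\frac{\lambda\|R\|^2}{2s^2}+\lambda.$$
The Lipschitz functions $\|y\|$, $\|R\|$ and $\|y-R\|$ concentrate, and hence so does $y^TR$. Taking $\lambda$ small finishes the proof. □

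## 3 Proposed algorithm

For a parameter $\Lambda\ge1$, define
$$H_t(x)=F(x)+\Lambda(\|x\|^2-t)x,\qquad\Phi_\tau(x,t)=\Phi_\tau[H_t](x),\qquad\Psi_\tau=\tfrac12\|\Phi_\tau\|^2.$$
A zero of $\Phi_0(\cdot,t)$ with $\|x\|^2=t$ solves (1.1). The algorithm increases $t$ until $\|x\|^2-t$ changes sign, and then bisects. Its linear system is the one used in [1]. All derivatives are taken in $x$.

**Algorithm 3.1.**

**Step 0** Choose $\Lambda\ge1$, $N\ge2$ and $\mathrm{tol}\in[0,1)$. Set $x=0$, $t=t_-=-1$ and $t_+=+\infty$.

**Step 1** If $\|\Phi(x)\|\le\mathrm{tol}$, stop.

**Step 2** Put $\varepsilon=\Lambda(\|x\|^2-t)$ and $\beta=\|\Phi_0(x,t)\|$. If $N\beta>\min\{1,|\varepsilon|\}$, go to Step 3. Otherwise set $t_-:=t$ if $\varepsilon>0$, and $t_+:=t$ if $\varepsilon<0$. Then set $t:=\min\{t_-+1/N,\ (t_-+t_+)/2\}$ and go to Step 1.

**Step 3** Put $\tau=\beta/(N\sqrt{2n})$, $\mu=\|\Phi_\tau(x,t)\|$ and $V=\Phi_\tau'(x,t)$. Solve
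$$(V^TV+\mu I)d=-V^T\Phi_\tau(x,t).$$

**Step 4** Take the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with
$$\Psi_\tau(x+\lambda d,t)\le\Psi_\tau(x,t)+\tfrac14\lambda\nabla\Psi_\tau(x,t)^Td.$$
Set $x:=x+\lambda d$ and go to Step 1.

Each visit to Step 1 counts as one iteration.

**Proposition 3.1.** *Algorithm 3.1 is well defined. Suppose that at Step 3 we have $\beta\le2$ and $\|V^{-1}\|\le M$, and that $H_t'$ is bounded by $M$ and $M$-Lipschitz on the unit ball around $x$. If $N$ is large in terms of $M$ and $\theta$, the next point $x^+$ satisfies*
$$\|\Phi_0(x^+,t)\|\le(1-c)\beta,\qquad\|x^+-x\|\le\min\{1,2M\beta\},$$
*where $c>0$ depends only on $M$ and $\theta$.*

*Proof.* If $t$ is updated, then $\varepsilon\ne0$; otherwise $\beta=0$ and Step 1 would have stopped. At Step 3, $\beta>0$, and (2.1) gives $|\mu-\beta|\le\beta/N$. So the matrix is positive definite, $d$ is zero or a descent direction, and Step 4 terminates.

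Under the stated bounds, $\mu\le3$. The singular value decomposition of $V$ gives
$$\|d\|\le\min\{\sqrt\mu/2,\ M\mu\},\qquad-\nabla\Psi_\tau^Td\ge\max\Big\{\frac{\|d\|^2}{M^2},\ \frac{\mu^2}{1+3M^2}\Big\}.$$
By Lemma 2.1(a) and the chain rule, $\nabla\Psi_\tau$ is Lipschitz on the unit ball around $x$, with a constant independent of $\tau$ and $n$. Hence $\lambda\ge c$ and $\|\Phi_\tau(x^+,t)\|\le(1-c)\mu$. Now apply (2.1) with $N$ large. □

## 4 Convergence of the algorithm

Assume (A) and (B). Since $m(0)=1$, the mean value theorem gives $\bar r>0$ with $m(\bar r)<\bar r$ and $m'(\bar r)<1$. Fix $\varepsilon_0\in(0,1/2]$ and $0<\kappa<\kappa_1<\kappa_2<1$ such that
$$m(\bar r)<(1-\varepsilon_0)\bar r,\qquad m'(\bar r)<(1-\varepsilon_0)^2\kappa^2.\tag{4.1}$$
The function $s$ is convex with $s(0)=0$. Differentiation gives
$$\xi'(r^2)=\frac{s(r)s'(r)}r,\qquad m'(r)=\frac{s'(r)\,\mathbb P(Z\le u)}{\omega(u)},\quad\text{where }u=\frac1{s(r)}.\tag{4.2}$$

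Let $\mathbb B$ be the ball of radius $\bar r+10$ around the origin. By a net argument, the multilinear forms $A^{(p)}$ have bounded norms w.h.p. Hence, w.h.p.,
$$\|f'\|\le C_f\quad\text{and}\quad\|f''\|\le C_f\quad\text{on }\mathbb B,\tag{4.3}$$
where $C_f$ depends only on $\xi$. Unless stated otherwise, constants below may depend on $\xi,L,\theta,\Lambda$.

For $\varepsilon\ge-\varepsilon_0$, let $R_\varepsilon(y)$ be the unique solution of the strongly monotone NCP with function $F_0(x)+\varepsilon x-y$. The map $(1-\varepsilon_0)R_\varepsilon$ is firmly nonexpansive. For $x=R_\varepsilon(y)$, complementarity and feasibility give, respectively,
$$(1-\varepsilon_0)\|x\|\le\|(y+\nu)_+\|,\qquad1\le(L+|\varepsilon|)\|x\|+\|y\|.\tag{4.4}$$

Put $\varepsilon_1=\Lambda(1+\bar r^2)$. For $\pi=(r,\varepsilon)\in[0,\bar r]\times[-\varepsilon_0,\varepsilon_1]$, define $X_\pi(g)=R_\varepsilon(s(r)g)$. The identity $R_{\varepsilon'}(y)=R_\varepsilon\big(y+(\varepsilon-\varepsilon')R_{\varepsilon'}(y)\big)$ shows that
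$$\|X_\pi(g)-X_{\pi'}(g')\|\le C\|g-g'\|+C(1+\|g'\|)\|\pi-\pi'\|.\tag{4.5}$$
Let $\mathcal Z$ be the set of $\pi$ in this rectangle with $\mathbb E\|X_\pi(g)\|^2=r^2$, where $g\sim N(0,I/n)$.

**Lemma 4.1.** *(a) $\mathcal Z$ contains a connected set that meets both sides $\varepsilon=\varepsilon_1$ and $\varepsilon=-\varepsilon_0$. On $\mathcal Z$, $r\ge(L+s'(\bar r)+|\varepsilon|)^{-1}$.*

*(b) Let $\pi\in\mathcal Z$ and $\delta>0$. Let $\Gamma$ have $n$ rows and independent $N(0,1/n)$ entries, and let $\alpha,\alpha'$ be fixed unit vectors. Put $y=s(r)\Gamma\alpha$ and $x=R_\varepsilon(y)$. Then w.h.p., with constants depending also on $\delta$,*
$$\big|\|x\|-r\big|\le\delta,\qquad\xi'(r^2)\|R_\varepsilon'(y)\|_F^2\le\kappa^2n,$$
$$\frac{\sqrt{\xi'(r^2)}}{s(r)}\,\|X_\pi(\Gamma\alpha)-X_\pi(\Gamma\alpha')\|\le\kappa\|\alpha-\alpha'\|+\delta.$$

*(c) Put $w=F_0(x)+\varepsilon x-y$. Almost surely $x+w>0$. For each $\eta>0$ there is $\zeta>0$, independent of $\pi$ and $\delta$, such that w.h.p. $x_i+w_i\ge\zeta/\sqrt n$ for all but $\eta n/2$ indices.*

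*Proof.* (a) The function $v\mapsto\mathbb E(sZ+\sqrt v)_+^2$ is concave, since its derivative $\mathbb E(sZ/\sqrt v+1)_+$ is nonincreasing. Jensen's inequality gives $\mathbb E\|(s(r)g+\nu)_+\|^2\le m(r)^2$. By (4.1) and (4.4), the continuous function $\mathbb E\|X_\pi(g)\|^2-r^2$ is negative on the side $r=\bar r$ and positive on the side $r=0$. Its zero set separates these two sides, so it contains a connected set joining the other two. Taking $L^2$ norms in (4.4) and using $s(r)\le s'(\bar r)r$ gives the lower bound on $r$.

(b) The first estimate is Gaussian concentration. Next, apply Lemma 2.4 to $(1-\varepsilon_0)R_\varepsilon$ with $u=1/s(\bar r)$. This is allowed because
$$\omega(u)=m(\bar r)/s(\bar r)<\bar r/s(\bar r)\le r/s(r).$$
By (4.2), $\xi'(r^2)\chi=s'(r)\mathbb P(Z\le u)/\omega(u)\le m'(\bar r)$. Together with (4.1), this proves the second estimate, both w.h.p. and in expectation.

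Finally, expand $X_\pi$ in Hermite polynomials and use $1-q^j\le j(1-q)$ for $q=\alpha^T\alpha'$. This gives
$$\mathbb E\|X_\pi(\Gamma\alpha)-X_\pi(\Gamma\alpha')\|^2\le\|\alpha-\alpha'\|^2\,\frac{s(r)^2}n\,\mathbb E\|R_\varepsilon'(y)\|_F^2.$$
Concentration yields the third estimate.

(c) The map $y\mapsto z=x-w$ is bi-Lipschitz, with inverse $z\mapsto F_0(z_+)+\varepsilon z_+-z_-$. By (a), $c\le s(r)\le C$. So the density of $z$ is at most $C^n$ times that of some $N(z^0,CI/n)$. Since $|z_i|=x_i+w_i$, the first claim follows. The exceptional event in the second claim has probability at most $(2C)^n(C\zeta)^{\eta n/2}$, which is below $e^{-n}$ for small $\zeta$. □

The next lemma constructs a chain of approximate solutions with well-conditioned Jacobians.

**Lemma 4.2.** *Let $\Lambda$ be large in terms of $\xi$ and $L$. There are $c,C,\eta,\zeta>0$ with the following property. For every small $\delta>0$, with probability at least $1-C_\delta e^{-c_\delta n}$, there is a finite sequence $(\bar x^k,\bar w^k,t_k)$, $k_0\le k\le K$, such that $\min(\bar x^k,\bar w^k)=0$, $\|\bar x^k\|\le\bar r+\delta$, $|t_k|\le1+\bar r^2$, and:*

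*(a) $t_{k_0}\le-1$, $t_K>0$ and $\Lambda(\|\bar x^K\|^2-t_K)\le-\varepsilon_0+C\delta$;*

*(b) $\|H_{t_k}(\bar x^k)-\bar w^k\|$, $\|\bar x^{k+1}-\bar x^k\|$ and $|t_{k+1}-t_k|$ are at most $C\delta$;*

*(c) $\bar x_i^k+\bar w_i^k\ge\zeta/\sqrt n$ for all but $\eta n/2$ indices;*

*(d) if $T_k\in\mathcal T$ is the indicator matrix of the support of $\bar x^k$, then $s_{\min}\big(E(T,H_{t_k}'(\bar x^k))\big)\ge c$ for all $T\in\mathcal T$ with $\|T-T_k\|_F^2\le\eta n$.*

*Proof.* **Step 1: conditioning.** Put $\Theta(x)=(\sigma_px^{\otimes p})_p$ and $\widehat\Theta=\Theta/\|\Theta\|$, with $\widehat\Theta(0)$ any unit vector. Then $f=-W\Theta$, where $W$ has independent $N(0,1/n)$ entries. We have $\Theta(x)^T\Theta(x')=\xi(x^Tx')$, and therefore
$$\Theta'(x)^T\Theta'(x)=\xi'(\|x\|^2)I+\xi''(\|x\|^2)xx^T,\qquad\widehat\Theta(x)^T\Theta'(x)=s'(\|x\|)\frac{x^T}{\|x\|},\tag{4.6}$$
$$\|\widehat\Theta(x)-\widehat\Theta(x')\|\le\frac{\sqrt{\xi'(r^2)}}{s(r)}\|x-x'\|\quad\text{if }\|x\|=\|x'\|=r.\tag{4.7}$$

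By Lemma 4.1(a), there are points $\pi_k=(r_k,\varepsilon^k)\in\mathcal Z$, $1\le k\le K$, with $\varepsilon^1=\varepsilon_1$, $\varepsilon^K=-\varepsilon_0$ and $\|\pi_{k+1}-\pi_k\|\le\delta$. Repeat the first point so that $\pi_1=\dots=\pi_{k_0}$, where $\kappa^{k_0-1}\le\delta$. Covering the rectangle by a grid shows that $K$ can be bounded independently of $n$ and $F_0$. Set $t_k=r_k^2-\varepsilon^k/\Lambda$.

Starting from a fixed unit vector $v^1$, define
$$x^k=X_{\pi_k}(Wv^k),\qquad v^{k+1}=\widehat\Theta(x^k).$$
This sequence is used only in the analysis. Apply the Gram–Schmidt process to $v^1,\dots,v^{K+1}$, choosing a new orthogonal unit vector measurably whenever it degenerates. Let $U$ be the resulting matrix with $K+1$ orthonormal columns.

Each column of $U$ is a function of the images under $W$ of the earlier columns. By successive Gaussian conditioning, $\Gamma=WU$ has independent $N(0,1/n)$ entries. Moreover $U$ is a function of $\Gamma$, and given $\Gamma$,
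$$W\overset d=\Gamma U^T+\widetilde W(I-UU^T),\tag{4.8}$$
where $\widetilde W$ is an independent copy of $W$. Note that $Wv^k=\Gamma\alpha^k$ for the unit vector $\alpha^k=U^Tv^k$.

Fix a $\delta$-net $\mathcal N$ of the unit sphere in $\mathbb R^{K+1}$, of size bounded independently of $n$. With high probability, $\|\Gamma\|\le2$ and Lemma 4.1(b),(c) hold for all $\pi_k$ and all $\alpha,\alpha'\in\mathcal N$. The value of $\eta$ is chosen in Step 4. Let $\bar\alpha^k\in\mathcal N$ be nearest to $\alpha^k$, and put
$$\bar y^k=s(r_k)\Gamma\bar\alpha^k,\qquad\bar x^k=R_{\varepsilon^k}(\bar y^k),\qquad\bar w^k=F_0(\bar x^k)+\varepsilon^k\bar x^k-\bar y^k.$$
Then (a) and (c) hold, and $\|\bar x^k-x^k\|\le C\delta$.

**Step 2: contraction.** By (4.5), $x^k$ and $x^{k-1}$ are within $C\delta$ of $X_{\pi_k}(\Gamma\bar\alpha^k)$ and $X_{\pi_k}(\Gamma\bar\alpha^{k-1})$. The norms of the latter two vectors are within $\delta$ of $r_k$. Lemma 4.1(b) and (4.7) give
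$$\|v^{k+1}-v^k\|\le\kappa\|\bar\alpha^k-\bar\alpha^{k-1}\|+C\delta\le\kappa\|v^k-v^{k-1}\|+C\delta.$$
Hence, for $k\ge k_0$,
$$\|\alpha^{k+1}-\alpha^k\|\le C\delta,\qquad\|U\bar\alpha^k-\widehat\Theta(\bar x^k)\|\le C\delta,\tag{4.9}$$
with $C$ independent of $\delta$ and $K$. Since $f(x^k)=-s(\|x^k\|)\Gamma\alpha^{k+1}$, (4.3) gives $\|f(\bar x^k)+\bar y^k\|\le C\delta$. These estimates and (4.5) prove (b).

**Step 3: one matrix $T$.** Fix $k\ge k_0$ and $\alpha\in\mathcal N$, and write $(r,\varepsilon)=\pi_k$. Condition on a value of $\Gamma\alpha$ for which the first two estimates of Lemma 4.1(b) and Lemma 4.1(c) hold. Put $x=X_{\pi_k}(\Gamma\alpha)$, and let $T^0$ be the indicator matrix of its support. Fix $T\in\mathcal T$ with $\|T-T^0\|_F^2\le\eta n$, and set
$$B=F_0'(x)+\varepsilon I+2\Lambda xx^T,\qquad D=D(T,B),\qquad Y=\Theta'(x)D.$$
By strict complementarity, the derivative of $R_\varepsilon$ at $s(r)\Gamma\alpha$ is $D(T^0,F_0'(x)+\varepsilon I)$. It differs from $D(T^0,B)$ by a matrix of rank at most one and norm at most 4. So Lemma 2.2 and (4.6) give
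$$\|Y\|\le C_0,\qquad\|Y\|_F\le\kappa_1\sqrt n$$
for small $\eta,\delta$ and large $n$. Here $C_0$ depends only on $\xi$.

The restriction $\Gamma_\perp$ of $\Gamma$ to $\alpha^\perp$ is independent of $\Gamma\alpha$. Chevet's inequality gives $\mathbb E\|Y\Gamma_\perp\|\le(\|Y\|_F+\sqrt K\|Y\|)/\sqrt n$. Thus $\|Y\Gamma_\perp\|\le\kappa_2$ except with probability $e^{-c'n}$, where $c'$ is independent of $\eta$ and $\delta$.

Now condition on all of $\Gamma$. Suppose that this bound and the events of Step 1 hold, and that $\bar\alpha^k=\alpha$. For a unit vector $v$ and $u=Dv$, Lemma 2.2 gives
$$(1+\varepsilon+2\Lambda\|x\|^2)\,\frac{(x^Tu)^2}{\|x\|^2}\le u^TBu\le2.$$
For small $\delta$ we have $\|x\|\ge r/2$. By Lemma 4.1(a), the first factor therefore tends to infinity with $\Lambda$, uniformly on $\mathcal Z$. By (4.6) and (4.9), $\|\alpha^TU^TY\|$ is then as small as we wish, once $\Lambda$ is large and then $\delta$ is small.

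Write $U^TY\Gamma$ in blocks along $\mathbb R\alpha\oplus\alpha^\perp$. Its first row is small, its lower left block has norm at most $2C_0$, and its lower right block has norm at most $\kappa_2$. Hence $I-U^TY\Gamma$ is a small perturbation of a block triangular matrix whose inverse has norm at most $1+(1+2C_0)/(1-\kappa_2)$. This fixes how large $\Lambda$ must be. It follows that $Q=I-\Gamma U^TY$ has the inverse
$$Q^{-1}=I+\Gamma(I-U^TY\Gamma)^{-1}U^TY,$$
whose norm is bounded independently of $K$.

By (4.8), $I-WY$ has the conditional law of $(I-\widetilde WY_1)Q$, where $Y_1=(I-UU^T)YQ^{-1}$. We have $\|Y_1\|\le C$ and
$$\|Y_1\|_F\le\|Y\|_F+C\sqrt{K+1}\le\kappa_2\sqrt n.$$
The product $\widetilde WY_1$ has the law of $G(Y_1^TY_1)^{1/2}$, so Lemma 2.3 applies. It gives $s_{\min}(I-WY)\ge c$ except with probability $Ce^{-c'n}$, after decreasing $c'$.

Finally, $I-WY=I+f'(x)D$, and
$$E(T,B+f')=E(T,B)(I+Df'),\qquad(I+Df')^{-1}=I-D(I+f'D)^{-1}f'.$$
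On the event (4.3) we obtain $s_{\min}(E(T,B+f'(x)))\ge c_1$. Both $c_1$ and $c'$ are independent of $\eta$ and $\delta$.

**Step 4: all matrices $T$.** Choose $\gamma\in(0,1)$ so small that changing $T$ by $\gamma$ in operator norm changes $E(T,B+f'(x))$ by at most $c_1/2$ on the event (4.3). Round each entry of $T-T^0$ toward zero to a multiple of $\gamma$. The rounded matrices still satisfy the Frobenius bound, and they form a set determined by $\Gamma\alpha$. Its size is at most
$$\sum_{j\le\eta n/\gamma^2}\binom nj\gamma^{-j}\le e^{c'n/2}$$
for small $\eta$. Take a union bound in Step 3 over this set, over $k$ and over $\alpha$. Since $\|H_{t_k}'(x)-B-f'(x)\|\le C\delta$, (d) follows. □

**Lemma 4.3.** *For $\Lambda$ as in Lemma 4.2, there are $\rho\in(0,1)$ and $C$ such that the following holds w.h.p. There is a $C$-Lipschitz curve $x(t)$, $-1\le t\le\bar t\le C$, with $\|x(t)\|\le\bar r+1$ and $\Phi_0(x(t),t)=0$. The function $\varepsilon(t)=\Lambda(\|x(t)\|^2-t)$ satisfies $\varepsilon(\bar t)\le-\varepsilon_0/2$. Moreover,*
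$$\|x-x'\|\le C\|\Phi_\tau(x,t)-\Phi_\tau(x',t)\|\tag{4.10}$$
*whenever $x,x'$ are within $\rho/2$ of $x(t)$ and $0\le\tau\le\rho/\sqrt n$. If $S$ is the support of $x(t)$, then $\|(H_t'(x(t))_{SS})^{-1}\|\le C$.*

*Proof.* Assume (4.3), and use Lemma 4.2 with $\delta\le\rho$. Let $x,x'$ be within $\rho$ of $\bar x^k$, and let $|t-t_k|\le\rho$ and $0<\tau\le\rho/\sqrt n$. Then
$$\sum_i\big\|(\tau,x_i,H_{t,i}(x))-(0,\bar x_i^k,\bar w_i^k)\big\|^2\le C\rho^2,$$
and likewise for $x'$. By Lemmas 2.1(c) and 4.2(c), the matrix $T$ in (2.2) satisfies
$$\|T-T_k\|_F^2\le\eta n/2+C\rho^2n/\zeta^2\le\eta n\tag{4.11}$$
for small $\rho$. Also $\|J-H_{t_k}'(\bar x^k)\|\le C\rho$. So, for a fixed small $\rho$, Lemma 4.2(d) gives (4.10) on this ball. The case $\tau=0$ follows by continuity.

Now take $\rho'$ small compared with $\rho$, and $\delta$ small compared with $\rho'$. For $|t-t_k|\le\rho'$ we have $\|\Phi_0(\bar x^k,t)\|\le C(\delta+|t-t_k|)$. By (4.10), for small $\tau>0$ the minimum of $\|\Phi_\tau(\cdot,t)\|$ over the ball is attained in its interior. The Jacobian is nonsingular there, so the minimum is zero. Letting $\tau\to0$ gives a zero $x_k(t)$ of $\Phi_0(\cdot,t)$. By (4.10) it is unique in the ball, it is $C$-Lipschitz in $t$, and
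$$\|x_k(t)-\bar x^k\|\le C(\delta+|t-t_k|)\le\rho/4.$$

By uniqueness, $x_{k+1}(t_k)=x_k(t_k)$. Suppose that the pieces up to index $k$ define one continuous curve on an interval. Within its common interval with $x_{k+1}$, the set where the two agree is nonempty and closed. It is also open, by uniqueness. So, by induction, all pieces form one curve. Its domain contains $[-1,t_K]$, and Lemma 4.2(a) allows us to take $\bar t=t_K$.

Finally, let $T$ be the indicator matrix of $S$. At an index where $T$ and $T_k$ differ, $(x_i(t),H_{t,i}(x(t)))$ is at distance at least $\bar x_i^k+\bar w_i^k$ from $(\bar x_i^k,\bar w_i^k)$. So (4.11) holds again, and $E(T,H_t'(x(t)))$ has a bounded inverse. One block of this inverse is $(H_t'(x(t))_{SS})^{-1}$. □

Call a solution $x$ of (1.1) with support $S$ *$M$-regular* if $\|x\|\le M$ and $F'(x)_{SS}$ has at most one singular value below $1/M$.

**Theorem 4.1.** *Assume (A) and (B), and let $\theta\in[0,1)$. There are $\Lambda_0(\xi,L)$ and $N_0(\xi,L,\theta,\Lambda)$ with the following property. If $\Lambda\ge\Lambda_0$ and $N\ge N_0$, there are $c,C>0$, depending only on $\xi,L,\theta,\Lambda,N$, such that with probability at least $1-Ce^{-cn}$:*

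*(i) Problem (1.1) has a $C$-regular solution;*

*(ii) for every $\mathrm{tol}\in(0,1)$, Algorithm 3.1 stops within $C\log^2(2/\mathrm{tol})$ iterations;*

*(iii) for $\mathrm{tol}=0$, it stops at a solution or its iterates converge to a solution.*

*Proof.* Take $\Lambda_0\ge2(L+C_f)$ large enough for Lemma 4.2. Assume (4.3) and the conclusions of Lemma 4.3. In this proof, constants do not depend on $N$.

Since $\varepsilon(-1)>0>\varepsilon(\bar t)$, there is $t^*$ with $\varepsilon(t^*)=0$. The point $x(t^*)$ solves (1.1), and there $H_{t^*}'-F'$ has rank at most one. Interlacing of singular values proves (i).

Call a maximal run of iterations with the same $t$ a *stage*.

*The first stage.* On $\mathbb B$ we have $u^TH_{-1}'u\ge\|u\|^2$. By (2.2) and Lemma 2.2, (4.10) holds on all of $\mathbb B$ for $t=-1$. Initially $\beta=2$.

Suppose that $x\in\mathbb B$ and $\beta\le2$. The vector $z=\min(x,H_{-1}(x))$ has norm at most 4 by Lemma 2.1(b). For each $i$, either $|x_i|\le|z_i|$, or $x_i>0$ and $H_{-1,i}(x)=z_i$. In both cases
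$$|x_i|\le|z_i|+\big(\nu_i+|F_i(x)-F_i(0)|\big)/\Lambda.$$
Hence $\|x\|\le4+\frac12+\frac12\|x\|$, that is, $\|x\|\le9$. Proposition 3.1 therefore applies, and the next point again lies in $\mathbb B$. So $\beta$ decreases geometrically, and $\|x-x(-1)\|\le C\beta$.

*Later stages.* Suppose that a stage ends with $t\in[-1,\bar t]$ and $\|x-x(t)\|\le C\beta$. For large $N$, the test in Step 2 gives
$$|\varepsilon-\varepsilon(t)|\le C\beta\le|\varepsilon|/2.\tag{4.12}$$
So the sign is read correctly: $\varepsilon(t_-)>0$, and $\varepsilon(t_+)<0$ if $t_+$ is finite. Since $\varepsilon(\cdot)$ is Lipschitz and $\varepsilon(\bar t)\le-\varepsilon_0/2$, we have $t_-+1/N\le\bar t$. The new value $t'$ thus lies in $[-1,\bar t]$, and $|t'-t|\le1/N$.

The next stage starts with $\beta$ and $\|x-x(t')\|$ at most $C/N$. For large $N$, Proposition 3.1 and (4.10) apply inductively. They show that the iterates stay within $\rho/4$ of $x(t')$, that $\|x-x(t')\|\le C\beta$, and that $\beta$ decreases by a factor $1-c$ at each step. The constants are the same in every stage.

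*Counting.* Since $x$ and $\varepsilon$ are bounded, Lemma 2.1(a) gives
$$\|\Phi(x)\|\le\beta+C\min\{1,|\varepsilon|\}.\tag{4.13}$$
Whenever Step 3 is reached, this yields $\mathrm{tol}<\|\Phi(x)\|\le CN\beta$. Each stage therefore has at most $C\log(2N/\mathrm{tol})$ iterations.

At most $CN$ stages have $t_+=\infty$. Afterwards the interval $[t_-,t_+]$ contains a zero of $\varepsilon(\cdot)$, and its length $h$ halves at each stage. At the end of such a stage, (4.12) and (4.13) give $\beta\le|\varepsilon|\le Ch$ and $\|\Phi(x)\|\le Ch$. So there are at most $C\log(2/\mathrm{tol})$ of these stages. This proves (ii).

Let $\mathrm{tol}=0$, and suppose that the algorithm never stops. If one stage is infinite, then $\beta\to0$, so $x\to x(t)$ and $\|\Phi(x)\|\le CN\beta\to0$. Otherwise $h\to0$ and $t$ converges to a zero $t^*$ of $\varepsilon(\cdot)$. Each late stage then starts with $\beta\le Ch$, so $x\to x(t^*)$. This proves (iii). □

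## 5 Examples and sharpness

**Example 5.1.** Let $\xi(q)=\sigma^2q^p$. The substitution $u=1/s(r)$ turns (B) into
$$\sigma<\sup_{u>0}\frac{u^{p-1}}{\omega(u)^p}.$$
The right side equals $\sqrt2$ for $p=1$ and is about $0.525$ for $p=2$.

**Example 5.2.** The Jacobians of a $P_0$-function are $P_0$-matrices [2], so they have no negative diagonal entry and no negative real eigenvalue.

Suppose that $\xi$ has degree at least two. At $e$, the top-degree part of $f'$ has independent centered Gaussian diagonal entries. With probability $1-2^{-n}$ one of them is negative. Then $F'(\lambda e)$ has a negative diagonal entry for large $\lambda$, so $F$ is not a $P_0$-function.

Now let $\xi(q)=\sigma^2q$ with $1<\sigma<\sqrt2$, and let $F_0'=I$. The smallest real eigenvalue of $F'$ tends to $1-\sigma<0$ in probability [18]. Theorem 4.1 applies although, with probability tending to one, $F'$ is nowhere a $P_0$-matrix.

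**Theorem 5.1.** *Suppose that $m(r)>r$ for all $r>0$, and let $F_0(x)=x-\nu$ with $\nu=e/\sqrt n$. For every $M\ge1$, w.h.p. Problem (1.1) has no $M$-regular solution. The constants depend only on $\xi$ and $M$.*

*Proof.* Put $x=x(y)=(y+\nu)_+$. Solutions of (1.1) correspond to zeros of the Gaussian field $y+f(x(y))$. With high probability, $f$ is $C$-Lipschitz on the ball of radius $M$. Since $1\le\|x\|+\|y\|$, it suffices to count zeros in
$$\Omega=\{y:\ c\le\|x(y)\|\le M,\ \|y\|\le C\}.$$
The field is nondegenerate on $\Omega$. It is smooth off the hyperplanes $y_i=-\nu_i$, and almost surely it has no zero on them. By the Kac–Rice formula [19, Chapter 6], the expected number of $M$-regular solutions arising from $\Omega$ is at most
$$\int_\Omega p(y)\,\mathbb E\big[|\det J|\,\mathbf 1_{\mathcal R}\ \big|\ f(x)=-y\big]\,dy.\tag{5.1}$$
Here $p(y)$ is the $N(0,s(\|x\|)^2I/n)$ density at $y$, and $J=F'(x)_{SS}$. The event $\mathcal R$ says that $J$ has at most one singular value below $1/M$.

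Cover $\Omega$ by $O(n)$ sets of the form $r/(1+1/n)\le\|x\|\le r$. On each of them, $p$ is at most $e^{\bar p}$ times the density of $s(r)g$. The variable $\|(s(r)g+\nu)_+\|$ has $L^2$ norm $m(r)\ge r+c$. Concentration gives
$$\int_\Omega p(y)\,dy\le Ce^{-c_2n}\tag{5.2}$$
for some $c_2>0$.

Let $k=|S|$ and $a=\xi'(\|x\|^2)/n$, so that $c/n\le a\le C/n$. Choose an orthonormal basis of $\mathbb R^S$ that starts with $x/\|x\|$. By (4.6), the conditional matrix $J$ is obtained from $J_0=I+\sqrt a\,G_k$ by replacing its first column. Here $G_k$ has standard Gaussian entries, and the new column is independent of $G_k$ with bounded mean squared norm.

Let $\Delta$ be the vector of cofactors of the first column. Then $\mathbb E(\det J)^2\le C\,\mathbb E\|\Delta\|^2$ and $a\,\mathbb E\|\Delta\|^2\le\mathbb E(\det J_0)^2$. Distinct principal minors of $G_k$ are orthogonal in $L^2$, so
$$\mathbb E(\det J)^2\le Cn\sum_{j=0}^k\binom kj\,j!\,a^j\le Cn^2\max\{1,ak\}^n.\tag{5.3}$$
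If $ak\le1+c_2$, the expectation in (5.1) is therefore at most $Cne^{c_2n/2}$.

Suppose that $ak>1+c_2$. Then $k\ge cn$ and $J_0=\sqrt{ak}\,(G_k/\sqrt k+zI)$, with $z$ in a compact subset of $(0,1)$. For $|z|<1$, the empirical singular value distribution of $G_k/\sqrt k+zI$ converges to a law whose support contains zero [20, 21]. Hence
$$\Sigma=\sum_i\big(1/M-s_i(J_0)\big)_+,$$
where the $s_i$ are the singular values, has mean at least $cn$ for large $n$. This is uniform in $z$ by equicontinuity and compactness.

The function $\Sigma$ is $\sqrt{ak}$-Lipschitz in $G_k$. On $\mathcal R$, interlacing gives $\Sigma\le2/M$. Thus $\mathcal R$ has conditional probability at most $e^{-cn^2}$. By (5.3) and the Cauchy–Schwarz inequality, the expectation in (5.1) is at most 1 for large $n$.

Combining both cases with (5.2), the integral (5.1) is at most $Cne^{-c_2n/2}$. Markov's inequality completes the proof. □

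## 6 Conclusion

For Gaussian polynomial perturbations of maps satisfying (A), the scalar condition (B) can replace the $P_0$ property. Under it, a smoothing Levenberg–Marquardt method with radial regularization converges from the origin with high probability, and its iteration bound does not depend on the dimension. Apart from the case in which $m(r)-r$ attains the minimum value zero, (B) is exactly the condition under which regular solutions exist with high probability throughout this class.

Theorem 5.1 does not exclude ill-conditioned solutions beyond the threshold, and it is not a lower bound for arbitrary algorithms. We have not proved uniqueness or a quadratic rate, and the case $\theta=1$ is not covered. The constants are not optimized, and no numerical tests are reported.

## References

[1] Zhu J., Hao B., A new smoothing method for solving nonlinear complementarity problems, Open Math., 2019, 17, doi:10.1515/math-2019-0011.

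[2] Facchinei F., Pang J.S., Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[3] Sun D., A regularization Newton method for solving nonlinear complementarity problems, Appl. Math. Optim., 1999, 40, 315-339.

[4] Kanzow C., Pieper H., Jacobian smoothing methods for nonlinear complementarity problems, SIAM J. Optim., 1999, 9, 342-373.

[5] Billups S.C., Watson L.T., A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems, SIAM J. Optim., 2002, 12, 606-626.

[6] Dai Y.H., Diao R., Liu X.W., Zhang R.J., Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[7] Bunin G., Ecological communities with Lotka-Volterra dynamics, Phys. Rev. E, 2017, 95, 042414.

[8] Ros V., Roy F., Biroli G., Bunin G., Turner A.M., Generalized Lotka-Volterra equations with random, nonreciprocal interactions: the typical number of equilibria, Phys. Rev. Lett., 2023, 130, 257401.

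[9] Clenet M., Massol F., Najim J., Equilibrium and surviving species in a large Lotka-Volterra system of differential equations, arXiv:2205.00735, 2022.

[10] Gueddari M.Y., Hachem W., Najim J., Elliptic approximate message passing and an application to theoretical ecology, arXiv:2402.08271, 2024.

[11] Fyodorov Y.V., Khoruzhenko B.A., Nonlinear analogue of the May-Wigner instability transition, Proc. Natl. Acad. Sci. USA, 2016, 113, 6827-6832.

[12] Montanari A., Subag E., Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions, arXiv:2306.13326, 2023.

[13] Bolthausen E., An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model, Comm. Math. Phys., 2014, 325, 333-366.

[14] Berthier R., Montanari A., Nguyen P.M., State evolution for approximate message passing with non-separable functions, Inf. Inference, 2020, 9, 33-79.

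[15] Celentano M., Sudakov-Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, Ann. Probab., 2024, 52, 923-954.

[16] Vershynin R., High-Dimensional Probability, Cambridge University Press, 2018.

[17] Thrampoulidis C., Oymak S., Hassibi B., Regularized linear regression: a precise analysis of the estimation error, Proc. Mach. Learn. Res., 2015, 40, 1683-1709.

[18] Poplavskyi M., Tribe R., Zaboronski O., On the distribution of the largest real eigenvalue for the real Ginibre ensemble, Ann. Appl. Probab., 2017, 27, 1395-1413.

[19] Azaïs J.M., Wschebor M., Level Sets and Extrema of Random Processes and Fields, Wiley, Hoboken, 2009.

[20] Bai Z.D., Circular law, Ann. Probab., 1997, 25, 494-529.

[21] Bourgade P., Yau H.T., Yin J., Local circular law for random matrices, Probab. Theory Related Fields, 2014, 159, 545-595.
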